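\documentclass[leqno]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\essinf}{essinf}
\DeclareMathOperator*{\esssup}{esssup}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Mixed Zero-sum Games with Quadratic Doubly Reflected BSDE Payoffs:
a Short Proof under a Corrected Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Hamad\`ene, Rotenstein and
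Z\u{a}linescu that the lower and upper values of a zero-sum stochastic
differential game, with payoff given by a doubly reflected BSDE whose
generator $F$ is quadratic in $z$, are deterministic and are the unique
bounded viscosity solutions of two Isaacs equations with obstacles. We apply
Perron's method to finite minima and maxima of smooth functions, and use
neither dynamic programming nor any approximation of the BSDE. The assumptions
are the original ones (Lipschitz dynamics, compact control sets, bounded
continuous data, separated barriers, growth bounds on the derivatives of $F$)
with one correction, $\langle z,F_z\rangle\le C(1+|z|^2)$, which follows from
the usual condition $|F_z|\le C(1+|z|)$. An explicit example shows that,
without a correction, both the existence and the comparison statements are
false.
\end{abstract}

\textbf{AMS Classification subjects:} 60G40, 60H10, 49L25, 91A15.

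\section{Introduction}

In a game option \cite{Ki}, the holder may exercise and the seller may cancel,
so that the price is the value of a zero-sum stopping game. If the two parties
also steer the underlying diffusion, the game is called mixed. For fixed
controls, the value of the stopping game solves a backward stochastic
differential equation reflected at two barriers (RBSDE), as Cvitani\'c and
Karatzas showed in \cite{CK}. An exponential, or risk-sensitive, criterion
adds $\frac12|z|^2$ to the generator \cite{EH}. This leads to generators of
quadratic growth, treated by Kobylanski \cite{K} without reflection and by
Hamad\`ene and Hdhiri \cite{HH} with two barriers.

The viscosity characterization of the values of a stochastic differential game
goes back to Fleming and Souganidis \cite{FS}. Buckdahn and Li \cite{BL}
obtained it for RBSDE payoffs with Lipschitz data. They use a Girsanov argument
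to show that the values are deterministic, a dynamic programming principle,
and penalization. Hamad\`ene, Rotenstein and Z\u{a}linescu \cite{HRZ} treat the
quadratic case on top of that theorem, through an exponential transform, two
monotone Lipschitz approximations, and limits in both the RBSDE and the PDE.
Penalization is also the method of the recent related work \cite{LLZ} on
$G$-BSDEs.

The proof given here needs none of these steps. Start from the upper barrier
and lower it finitely many times, each time taking the minimum with a smooth
function that is a strict classical supersolution wherever it lowers the
graph. We call such a list of functions a \emph{chain}. The minimizing player
can undo these operations one at a time, and It\^o's formula shows that the
payoff is then bounded by the resulting minimum. The infimum over all chains
is a viscosity subsolution, since otherwise some chain could be extended so as
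to pass below it. The same construction works from the lower barrier, and the
comparison principle closes the gap. The value is deterministic because both
bounds are.

The closest earlier work is the stochastic version of Ishii's Perron method
\cite{I}, due to Bayraktar and S\^{\i}rbu. It was developed for Dynkin games in
\cite{BS}, for differential games with expected payoff in \cite{S1,S2}, and
for target games in \cite{BaL}. From these papers we take the plan of
enclosing the value between two envelopes, the local modification by a test
function, and the change of control at an exit time. Their semisolutions are
defined by a probabilistic property of the restarted game, which has to be
proved again after each minimum and each modification. Chains are defined by
pointwise inequalities, so both operations are immediate. Probability enters
only once, and we never restart an RBSDE or compare two of them. An earlier
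verification approach, by regularization, is due to \'Swi\k{e}ch \cite{Sw}.
Responding to the opponent's current action through a finite-valued map is a
classical device \cite{ES,KS}. For the comparison principle we follow
Kobylanski's change of unknown, as \cite{HRZ} does, and claim only a short and
complete presentation.

One hypothesis of \cite{HRZ} has to be corrected. That paper allows $|F_z|$ to
grow like $|z|^2$, whereas \cite{K} allows only linear growth; this is
presumably a misprint. Read literally, both main theorems of \cite{HRZ} are
false (Proposition \ref{counter}). We keep the printed growth and add only the
one-sided bound (\ref{H4}) below, so that Kobylanski's condition is covered.

Section 2 recalls the two results that we quote. Section 3 describes the game
and states the theorems, which are proved in Section 4, uniqueness first.
Section 5 contains applications and the counterexample; the proofs in Section
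4 do not depend on it.

\section{Preliminaries. Notations}

Fix $T>0$ and a $d$-dimensional Brownian motion $W$ with its augmented
filtration $(\mathcal F_s)$. We put $Q=[0,T]\times\R^n$ and
$Q^\circ=[0,T)\times\R^n$. Gradients are row vectors.

Let $L<U$ be bounded continuous adapted processes on $[t,T]$, and let $\xi$ be
$\mathcal F_T$-measurable with $L_T\le\xi\le U_T$. Let $f(s,\omega,y,z)$ be
progressively measurable and continuous in $(y,z)$, with $|f|\le C(1+|z|^2)$.

\begin{definition}
A progressively measurable $(Y,Z,K^+,K^-)$ solves the RBSDE $(f,\xi,L,U)$ if
$Y$ is continuous, $\int_t^T|Z_s|^2ds<\infty$ a.s., $K^\pm$ are continuous,
nondecreasing and null at $t$, and
\begin{gather*}
dY_s=-f(s,Y_s,Z_s)\,ds-dK^+_s+dK^-_s+Z_s\,dW_s,\qquad Y_T=\xi,\\
L\le Y\le U,\qquad (Y-L)\,dK^+=(U-Y)\,dK^-=0 .
\end{gather*}
\end{definition}

\begin{theorem}[{\cite[Theorem 3.2]{HH}}]\label{rbsde}
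This RBSDE has a solution whose component $Y$ dominates that of every other
solution.
\end{theorem}

For the main theorems, this result serves only to define the payoff. The
second result is the Crandall--Ishii lemma. We write $\bar{\mathcal P}^{2,\pm}$
for the closed parabolic semijets relative to $Q^\circ$ \cite[\S8]{CIL}.

\begin{theorem}\label{ishii}
Let $u$ and $-v$ be upper semicontinuous on $Q^\circ$, let $\eps,\nu>0$, and
let $(t,x,s,y)$ be a maximum point on $Q^\circ\times Q^\circ$ of
\[
u(t,x)-v(s,y)-\frac{|x-y|^2}{2\eps}-\frac{|t-s|^2}{2\nu}.
\]
Put $p=(t-s)/\nu$ and $q=(x-y)/\eps$. There are symmetric matrices $X,X'$ with
$(p,q,X)\in\bar{\mathcal P}^{2,+}u(t,x)$,
$(p,q,X')\in\bar{\mathcal P}^{2,-}v(s,y)$ and
\[
\langle Xe,e\rangle-\langle X'e',e'\rangle\le\frac3\eps|e-e'|^2
\qquad\text{for all }e,e'\in\R^n .
\]
\end{theorem}

This is \cite[Theorem 3.2]{CIL} on the locally compact set $Q^\circ$, with time
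treated as one more space variable and only the spatial blocks of the matrices
retained.

\section{Main results}

\subsection{The setting of the problem}

The actions of the two players lie in compact metric spaces $A$ and $B$. The
data are $b:Q\times A\times B\to\R^n$,
$\sigma:Q\times A\times B\to\R^{n\times d}$, $g:\R^n\to\R$, $h,h':Q\to\R$ and
$F:Q\times\R\times\R^d\times A\times B\to\R$. As in \cite{HRZ}, we assume:
\begin{itemize}
\item[(H1)] $b$ and $\sigma$ are continuous, and Lipschitz in $x$ uniformly in
the other variables.
\item[(H2)] $g,h,h'$ are bounded and continuous, $h<h'$ and
$h(T,\cdot)\le g\le h'(T,\cdot)$. The function $F(t,x,y,z,\alpha,\beta)$ is
continuous and $|F|\le C(1+|z|^2)$.
\item[(H3)] $F$ is differentiable in $(x,y,z)$,
$|F_x|+|F_z|\le C(1+|z|^2)$, and for each $\eps>0$ there is $C_\eps$ such that
$F_y\le C_\eps+\eps|z|^2$.
\end{itemize}
(In \cite{HRZ} the first bound of (H3) is written for the formal sum
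$F+F_x+F_z$; we read it term by term.) The correction is
\begin{equation}
\langle z,F_z\rangle\le C(1+|z|^2).\tag{H4}\label{H4}
\end{equation}

Let $\mathcal A_t$ and $\mathcal B_t$ be the sets of controls, that is, of
progressively measurable processes on $[t,T]$ with values in $A$ and $B$. An
initial point $(t,x)$ and two controls determine the state
\[
dX_s=b(s,X_s,\alpha_s,\beta_s)\,ds+\sigma(s,X_s,\alpha_s,\beta_s)\,dW_s,
\qquad X_t=x .
\]
By pathwise uniqueness, controls that agree up to a stopping time give states
that agree up to that time. Here and below, agreement of controls is meant
$\mathbb P\otimes ds$-a.e. The payoff is $J(t,x;\alpha,\beta)=Y_t$, where $Y$
is the maximal solution of the RBSDE
\begin{equation}
\bigl(F(\cdot,X,\cdot,\cdot,\alpha,\beta),\ g(X_T),\ h(\cdot,X),\
h'(\cdot,X)\bigr).\label{main}
\end{equation}

\begin{definition}
A map $S_2:\mathcal A_t\to\mathcal B_t$ is a nonanticipative strategy, written
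$S_2\in\mathbb B_t$, if, whenever two controls agree up to a stopping time, so
do their images. The set $\mathbb A_t$ of strategies
$S_1:\mathcal B_t\to\mathcal A_t$ is defined likewise.
\end{definition}

The lower and upper values, which a priori are random variables, are
\begin{align*}
\cW(t,x)&=\essinf_{S_2\in\mathbb B_t}\ \esssup_{\alpha\in\mathcal A_t}
J(t,x;\alpha,S_2(\alpha)),\\
\cV(t,x)&=\esssup_{S_1\in\mathbb A_t}\ \essinf_{\beta\in\mathcal B_t}
J(t,x;S_1(\beta),\beta).
\end{align*}
For $(\alpha,\beta)\in A\times B$, with $b$ and $\sigma$ evaluated at
$(t,x,\alpha,\beta)$, put
\begin{gather*}
G^{\alpha,\beta}(t,x,y,q,X)=\tfrac12\Tr(\sigma\sigma^TX)+\langle b,q\rangle
+F(t,x,y,q\sigma,\alpha,\beta),\\
\cL^{\alpha,\beta}\varphi=\varphi_t+
G^{\alpha,\beta}(t,x,\varphi,D\varphi,D^2\varphi).
\end{gather*}
The Hamiltonians are $H^-=\sup_\alpha\inf_\beta G^{\alpha,\beta}$ and
$H^+=\inf_\beta\sup_\alpha G^{\alpha,\beta}$, and the Isaacs equations are
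\begin{equation}
\left\{
\begin{array}{l}
\min\bigl\{u-h,\ \max\{-u_t-H^\pm(t,x,u,Du,D^2u),\ u-h'\}\bigr\}=0
\quad\text{in }Q^\circ,\\
u(T,\cdot)=g .
\end{array}\right.\tag{I$^\pm$}
\end{equation}
Since $h<h'$, the usual definition of a viscosity solution reads as follows.

\begin{definition}
An upper semicontinuous $u:Q\to\R$ is a subsolution of {\rm(I$^\pm$)} if
$u(T,\cdot)\le g$ and, for each $\varphi\in C^{1,2}(Q^\circ)$, at each maximum
point of $u-\varphi$ in $Q^\circ$,
\[
u\le h',\qquad\text{and}\qquad
\varphi_t+H^\pm(t,x,u,D\varphi,D^2\varphi)\ge0\ \text{ if }u>h .
\]
A lower semicontinuous $v$ is a supersolution if $v(T,\cdot)\ge g$ and, at
each minimum point of $v-\varphi$ in $Q^\circ$,
\[
v\ge h,\qquad\text{and}\qquad
\varphi_t+H^\pm(t,x,v,D\varphi,D^2\varphi)\le0\ \text{ if }v<h' .
\]
A viscosity solution is a function, necessarily continuous, that is both.
\end{definition}

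For bounded functions one may equivalently use local extrema or closed
semijets \cite{CIL}.

\subsection{Results}

\begin{theorem}[Existence]\label{existence}
Assume {\rm(H1)--(H4)}. Then $\cW$ and $\cV$ are deterministic and bounded,
$\cW$ is a viscosity solution of {\rm(I$^-$)}, and $\cV$ is a viscosity
solution of {\rm(I$^+$)}.
\end{theorem}

\begin{theorem}[Uniqueness]\label{uniqueness}
Assume {\rm(H1)--(H4)}. For each of the equations {\rm(I$^-$)} and
{\rm(I$^+$)}, every bounded subsolution $u$ and every bounded supersolution
$v$ satisfy $u\le v$ on $Q$.
\end{theorem}

\begin{remark}
In particular, under {\rm(H1)--(H4)}, Isaacs' condition $H^-=H^+$ implies
$\cW=\cV$.
\end{remark}

\section{Proofs}

\subsection{Uniqueness}

Let $H$ be either Hamiltonian. We omit $(\alpha,\beta)$ from the notation; all
estimates are uniform in these variables.

\medskip\noindent\emph{Step 1: change of unknown.} Choose $M$ with
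$u,v,h\ge1-M$, and put
\[
\lambda=4C+2,\qquad \rho(r)=\lambda^{-1}\ln(1+e^{\lambda r})-M .
\]
As $\rho$ is smooth and $\rho'>0$, the bounded functions $\rho^{-1}(u)$ and
$\rho^{-1}(v)$ are a subsolution and a supersolution of an equation of the same
form. Its data are $\rho^{-1}(g),\rho^{-1}(h),\rho^{-1}(h')$ and
\[
\tilde F(t,x,r,z)=\frac{\rho''(r)}{2\rho'(r)}|z|^2
+\frac{F(t,x,\rho(r),Z)}{\rho'(r)},\qquad Z=\rho'(r)z .
\]
We have $(\rho''/\rho')'=-\lambda\rho''$ and
$\rho''/(\rho')^2=\lambda e^{-\lambda r}$. Hence, by (H2)--(H4),
\begin{equation}\label{derivative}
\begin{aligned}
\tilde F_r&=F_y+\lambda e^{-\lambda r}
\Bigl(\langle Z,F_z\rangle-F-\frac\lambda2|Z|^2\Bigr)\\
&\le C_\eps+\eps|Z|^2+\lambda e^{-\lambda r}(2C-|Z|^2).
\end{aligned}
\end{equation}
Let $R>0$ bound $|\rho^{-1}(u)|$ and $|\rho^{-1}(v)|$. Taking
$\eps=\frac12\lambda e^{-2\lambda R}$, we find $K,\mu>0$ such that
$\tilde F_r\le K-\mu(1+|z|^2)$ for $|r|\le2R$.

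Next multiply the unknowns and the barriers by $e^{Kt}$, and the terminal value
by $e^{KT}$. The generator becomes
$e^{Kt}\tilde F(t,x,e^{-Kt}r,e^{-Kt}z)-Kr$. We give the transformed objects
their original names. After decreasing $\mu$, we have $|u|,|v|\le Re^{Kt}$ and
\begin{equation}
F_r\le-\mu(1+|z|^2),\qquad |F_x|+|F_z|\le c(1+|z|^2)
\qquad\text{for }|r|\le2Re^{Kt}.\label{monotone}
\end{equation}

\noindent\emph{Step 2: doubling the variables.} Suppose that $u-v>m>0$ at some
point. Let $\ell(x)=\ln(1+|x|^2)$, and fix $\eta>0$ small enough that
$m_\eta:=\max_Q(u-v-\eta\ell)\ge m$. For $0<\nu\le\eps\le1$, let $(t,x,s,y)$
maximize over $Q\times Q$ the function
\[
u(t,x)-\eta\ell(x)-v(s,y)-P,\qquad
P=\frac{|x-y|^2}{2\eps}+\frac{|t-s|^2}{2\nu}.
\]
Put $r=u(t,x)$, $r'=v(s,y)$, $q=(x-y)/\eps$ and $z'=q\sigma(s,y)$. The maximum
is at least $m_\eta$. Thus $r-r'\ge m$, and $P,x,y$ are bounded independently
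of $\eps$ and $\nu$. In particular $|t-s|=O(\sqrt\nu)$, while $z'$ is bounded
for fixed $\eps$. By uniform continuity on compact sets, we can therefore
choose $\nu=\nu(\eps)$ so small that replacing $s$ by $t$ in the first
argument of $b(s,y)$, $\sigma(s,y)$ and $F(s,y,r',z')$ changes each of them by
at most $\eps$.

Let $\eps\to0$ along a sequence for which $(t,x)$ and $(s,y)$ converge,
necessarily to the same point $p_0$. By semicontinuity,
\[
m_\eta+\limsup P\le(u-v-\eta\ell)(p_0)\le m_\eta .
\]
Hence $|x-y|=o(\sqrt\eps)$ and $u(p_0)>v(p_0)$. The latter excludes the
terminal time, so $t,s<T$ for small $\eps$.

Apply Theorem \ref{ishii} to $u-\eta\ell$ and $v$. The viscosity inequalities
give $r\le h'(t,x)$ and $r'\ge h(s,y)$. Since $r-r'\ge m$ and the barriers are
continuous, it follows that $r>h(t,x)$ and $r'<h'(s,y)$ for small $\eps$. Both
differential inequalities therefore hold. Subtracting them, we obtain
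\begin{equation}
0\le\sup_{\alpha,\beta}\bigl[G(t,x,r,q+\eta D\ell(x),X+\eta D^2\ell(x))
-G(s,y,r',q,X')\bigr].\label{difference}
\end{equation}

\noindent\emph{Step 3: the contradiction.} Below, $c$ does not depend on $\eta$
or $\eps$. By linear growth, $\langle b,D\ell\rangle$, $D\ell\,\sigma$ and
$\Tr(\sigma\sigma^TD^2\ell)$ are bounded. Moreover
\[
|b(t,x)-b(s,y)|+|\sigma(t,x)-\sigma(s,y)|=o(\sqrt\eps),\qquad
|q|=o(1/\sqrt\eps).
\]
Apply the matrix inequality to the columns of $\sigma(t,x)$ and $\sigma(s,y)$.
It shows that the trace and drift terms contribute at most $c\eta+o(1)$ to
(\ref{difference}). Also, $z=(q+\eta D\ell(x))\sigma(t,x)$ satisfies
$|z-z'|\le c\eta+o(1)$. For small $\eta$ and $\eps$ we thus have $|z-z'|\le1$
and $|r'|\le2Re^{Kt}$. Changing first $r$ into $r'$, then $(x,z)$ into
$(y,z')$, and finally $t$ into $s$, we get from (\ref{monotone})
\[
F(t,x,r,z)-F(s,y,r',z')\le(1+|z|^2)\bigl(-\mu m+c|x-y|+c|z-z'|\bigr)+\eps .
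\]
So the bracket in (\ref{difference}) is at most
$(1+|z|^2)(-\mu m+c\eta+o(1))$. If $\eta$ and then $\eps$ are small, this is
at most $-\mu m/2$, a contradiction. Theorem \ref{uniqueness} is proved.

\subsection{Existence}

Until the final appeal to Theorem \ref{uniqueness}, we use only (H1) and (H2),
and $Y$ may be \emph{any} solution of (\ref{main}). Upper and lower bounds are
then symmetric, because $-Y$ solves the RBSDE with the data
\begin{equation}
-F(t,x,-y,-z,\alpha,\beta),\qquad -g,\qquad -h',\qquad -h .\label{mirror}
\end{equation}
We first compare $Y$ with a single smooth function.

\begin{lemma}\label{ito}
Let $\varphi\in C^{1,2}(Q)$, let $D\subset Q$ be compact, let $\delta>0$, and
let $\theta\le\tau$ be stopping times with values in $[t,T]$. Suppose that, for
$\theta\le s<\tau$, the point $(s,X_s)$ lies in $D$, and that $\varphi\ge h$
and $\cL^{\alpha_s,\beta_s}\varphi\le-\delta$ at this point. If
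$Y_\tau\le\varphi(\tau,X_\tau)$ a.s., then
$Y_\theta\le\varphi(\theta,X_\theta)$ a.s.
\end{lemma}

\begin{proof}
There is $k>0$ such that, on $D$, for all actions and all $y,z$,
\begin{equation}
F(\cdot,y,z)-F(\cdot,\varphi,D\varphi\,\sigma)\le
\delta+k\bigl(|y-\varphi|+|z-D\varphi\,\sigma|^2\bigr).\label{onesided}
\end{equation}
Indeed, by uniform continuity the left side is at most $\delta$ when the last
parenthesis is smaller than some $\kappa>0$. By (H2) it is always at most
$c+2C|z-D\varphi\,\sigma|^2$. So $k=2C+c/\kappa$ will do.

Put $\Delta_s=Y_s-\varphi(s,X_s)$ and $\hat Z=Z-D\varphi\,\sigma$. Let
$E=\{\Delta_\theta>0\}$ and
$\theta'=\inf\{s\ge\theta:\Delta_s\le0\}\le\tau$. On $[\theta,\theta')$ the
process $\Delta$ is positive and bounded, and $dK^+=0$ because
$Y>\varphi\ge h$. There, It\^o's formula and (\ref{onesided}) give
\[
d\Delta\ge-k(\Delta+|\hat Z|^2)\,ds+\hat Z\,dW .
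\]
Therefore $\Theta=e^{2k\Delta}-1$, which is at least $2k\Delta$, satisfies
\[
d\Theta=2ke^{2k\Delta}(d\Delta+k|\hat Z|^2ds)\ge
-k'\Theta\,ds+2ke^{2k\Delta}\hat Z\,dW
\]
for a constant $k'$. So $1_Ee^{k's}\Theta_s$ is a bounded local submartingale
on $[\theta,\theta']$, and hence a submartingale. It vanishes at $\theta'$, and
at $\theta$ it is positive on $E$. Thus $\mathbb P(E)=0$.
\end{proof}

\begin{definition}
An \emph{upper chain} is a finite, possibly empty, list of functions
$\varphi_1,\dots,\varphi_N\in C^{1,2}(Q)$, with Borel maps $\psi_i:A\to B$,
that has the following property. Put
\[
w_i=\min(\varphi_{i+1},\dots,\varphi_N,h')\qquad(0\le i\le N).
\]
Then each set $D_i=\{\varphi_i\le w_i\}$ is compact and, for some $\delta>0$,
we have on $D_i$
\begin{equation}
\varphi_i\ge h,\qquad \varphi_i\ge g\ \text{ where }t=T,\qquad
\cL^{\alpha,\psi_i(\alpha)}\varphi_i\le-\delta\ \text{ for all }\alpha\in A .
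\label{chain}
\end{equation}
A \emph{lower chain} has points $a_i\in A$ in place of the maps $\psi_i$. Here
$w_i=\max(\varphi_{i+1},\dots,\varphi_N,h)$, each $D_i=\{\varphi_i\ge w_i\}$ is
compact, and on $D_i$
\[
\varphi_i\le h',\qquad \varphi_i\le g\ \text{ where }t=T,\qquad
\cL^{a_i,\beta}\varphi_i\ge\delta\ \text{ for all }\beta\in B .
\]
The functions $w_0$ of upper chains form the set $\cU^+$, and those of lower
chains the set $\cU^-$.
\end{definition}

The elements of $\cU^\pm$ are continuous and lie between $h$ and $h'$. Hence
\[
w^+=\inf\cU^+\qquad\text{and}\qquad w^-=\sup\cU^-
\]
also lie between $h$ and $h'$, and are respectively upper and lower
semicontinuous. Writing one chain after another can only shrink the sets
$D_i$. So $\cU^+$ is stable under finite minima, and $\cU^-$ under finite
maxima.

\begin{proposition}\label{verification}
For each $(t,x)\in Q$ we have $w^-(t,x)\le\cW(t,x)\le w^+(t,x)$ a.s.
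\end{proposition}

\begin{proof}
Fix an upper chain and a constant control $\beta^0$. Given
$\alpha\in\mathcal A_t$, set $\tau_0=t$. For $i=1,\dots,N$, let $\beta^i$ equal
$\beta^{i-1}$ before $\tau_{i-1}$ and $\psi_i(\alpha)$ from then on, and let
\begin{equation}
\tau_i=\inf\{s\ge\tau_{i-1}:\ \varphi_i(s,X_s)\ge w_i(s,X_s)\}\wedge T,
\label{switch}
\end{equation}
where $X$ is driven by $(\alpha,\beta^i)$. Put $S_2(\alpha)=\beta^N$. If two
controls $\alpha$ agree up to a stopping time $\theta$, then by induction on
$i$ so do the corresponding $\beta^i$ and states, and the times
$\tau_i\wedge\theta$ coincide. Thus $S_2\in\mathbb B_t$.

Let now $X$ and $Y$ correspond to $(\alpha,\beta^N)$. Since $\beta^N=\beta^i$
before $\tau_i$, (\ref{switch}) also holds for this $X$. We show by descending
induction that
\begin{equation}
Y_{\tau_i}\le w_i(\tau_i,X_{\tau_i}).\label{induction}
\end{equation}
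For $i=N$ this is the constraint $Y\le h'$. Assume it for some $i\ge1$. At time
$\tau_i$, either $\varphi_i\ge w_i\ge Y$, or else $\tau_i=T$ and
$(T,X_T)\in D_i$, in which case $\varphi_i\ge g=Y$. On $[\tau_{i-1},\tau_i)$
we have $(s,X_s)\in D_i$ and $\beta^N=\psi_i(\alpha)$. By (\ref{chain}), Lemma
\ref{ito} applies and gives $Y\le\varphi_i$ at time $\tau_{i-1}$. At that time
we also have $Y\le w_i$, because either $\varphi_i<w_i$ there or
$\tau_{i-1}=\tau_i$. As $w_{i-1}=\varphi_i\wedge w_i$, the induction is
complete. For $i=0$ it says that $J(t,x;\alpha,S_2(\alpha))\le w_0(t,x)$ for
every $\alpha$. Hence $\cW(t,x)\le w_0(t,x)$.

Next fix a lower chain, a constant control $\alpha^0$ and any
$S_2\in\mathbb B_t$. Let $\alpha^i$ equal $\alpha^{i-1}$ before $\tau_{i-1}$
and $a_i$ from then on. Define $\tau_i$ by (\ref{switch}) with
$\varphi_i\le w_i$ in place of $\varphi_i\ge w_i$, and with $X$ driven by
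$(\alpha^i,S_2(\alpha^i))$. Since $S_2$ is nonanticipative, this pair agrees
with $(\alpha^N,S_2(\alpha^N))$ up to $\tau_i$. The proof of
(\ref{induction}), applied to $-Y$ and (\ref{mirror}), gives
$J(t,x;\alpha^N,S_2(\alpha^N))\ge w_0(t,x)$. As $S_2$ is arbitrary,
$\cW(t,x)\ge w_0(t,x)$.

It remains to take sequences of chains along which $w_0(t,x)\to w^\pm(t,x)$.
\end{proof}

\begin{proposition}\label{perron}
The function $w^+$ is a subsolution of {\rm(I$^-$)}, and $w^-$ is a
supersolution of {\rm(I$^-$)}.
\end{proposition}

\begin{proof}
\emph{Terminal condition.} Let $c>g(x_0)$, and let $O$ be a bounded
neighbourhood of $(T,x_0)$ in $Q$ on which $h<c$ and $g<c$. Put
\[
\varphi=c+k|x-x_0|^2+k'(T-t).
\]
Fix $k$ so large that $\{\varphi\le h'\}\subset O$ for all $k'\ge k$. The bound
on $F$ does not depend on $y$, so for large $k'$ we have
$\cL^{\alpha,\beta}\varphi\le-1$ on $O$ for all $\alpha,\beta$. Then $\varphi$
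alone is an upper chain, and $w^+(T,x_0)\le c$. Thus $w^+(T,\cdot)\le g$.

\emph{The equation.} We know that $w^+\le h'$. If the subsolution property
fails, there are $p_0\in Q^\circ$ and a test function $\varphi\ge w^+$ such
that
\[
\varphi(p_0)=w^+(p_0)>h(p_0),\qquad
\sup_\alpha\inf_\beta\cL^{\alpha,\beta}\varphi(p_0)<0 .
\]
Replace $\varphi(p)$ by $\chi\varphi+(1-\chi)\sup h'+|p-p_0|^4$, where
$0\le\chi\le1$ is smooth, has compact support in $Q^\circ$ and equals $1$ near
$p_0$. The relations at $p_0$ are unchanged. Now $\varphi\in C^{1,2}(Q)$,
$\varphi>w^+$ except at $p_0$, and $\varphi\to\infty$ as $|x|\to\infty$.

Each $\alpha$ has a response $\beta$ with $\cL^{\alpha,\beta}\varphi(p_0)<0$,
and this response also serves on a closed neighbourhood of $\alpha$. A finite
cover of $A$ gives a finite-valued Borel map $\psi$ with
$\sup_\alpha\cL^{\alpha,\psi(\alpha)}\varphi(p_0)<0$. By continuity,
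$(\varphi-\eps,\psi)$ satisfies (\ref{chain}) on a fixed relatively open
neighbourhood $O\subset Q^\circ$ of $p_0$, for all $\eps$ in some interval
$(0,\eps_0]$.

The compact sets $\{\varphi-\eps\le w\}$, for $w\in\cU^+$ and
$0<\eps\le\eps_0$, are directed downwards. Their intersection is
$\{\varphi\le w^+\}=\{p_0\}$, so one of them is contained in $O$. For this
$\eps$ and $w$, placing $(\varphi-\eps,\psi)$ in front of the chain of $w$ gives
an upper chain. Hence $w^+(p_0)\le\varphi(p_0)-\eps$, a contradiction.

For $w^-$, reverse the signs and exchange $h$ and $h'$. Only the choice of the
action differs. Failure at $p_0$ now means that $\varphi(p_0)<h'(p_0)$ and
$\sup_\alpha\inf_\beta\cL^{\alpha,\beta}\varphi(p_0)>0$. This directly gives
$a\in A$ with $\min_\beta\cL^{a,\beta}\varphi(p_0)>0$, as a lower chain
requires.
\end{proof}

\begin{proof}[Proof of Theorem \ref{existence}]
Proposition \ref{perron} and Theorem \ref{uniqueness} give $w^+\le w^-$. By
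Proposition \ref{verification}, $\cW=w^+=w^-$. This function is deterministic
and bounded, and it is both a subsolution and a supersolution of (I$^-$).

The function $-\cV$ is the lower value of the game with the data
(\ref{mirror}), the payoff $-Y_t$ and the players exchanged. The lower
Hamiltonian of that game is $-H^+(t,x,-y,-q,-X)$. The two propositions
therefore bound $\cV$ from below by a bounded supersolution of (I$^+$), and
from above by a bounded subsolution. Theorem \ref{uniqueness} concludes as
before.
\end{proof}

\section{Applications and a counterexample}

The risk-sensitive generator $F=f(t,x,\alpha,\beta)+\frac12|z|^2$ meets the
requirements of (H2)--(H4) when $f$ is bounded and continuous and has a bounded
derivative in $x$. Under (H1)--(H4) the proof also gives two further facts.
The values do not depend on which solution of (\ref{main}) defines the payoff.
And for each $(t,x)$ and $\eps>0$, an upper chain provides a strategy that is
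$\eps$-optimal for $\cW(t,x)$ and changes its response map a bounded number of
times.

We used (\ref{H4}) only in (\ref{derivative}), where (H3) alone would leave a
cubic term. The same term arises behind the monotonicity lemma stated without
proof in \cite[\S4.1]{HRZ}. We now show that no proof can avoid a correction.

\begin{proposition}\label{counter}
Under {\rm(H1)--(H3)} alone, the conclusion of Theorem \ref{uniqueness} can
fail with $n=d=1$, and that of Theorem \ref{existence} with $n=2$, $d=1$. In
both cases $A$ and $B$ can be taken to be single points.
\end{proposition}

\begin{proof}
We let a bump arrive from $x=+\infty$ as time runs backwards from $T$. Take
$T=1$, $b=0$, $\sigma=1$ and $g=0$. Let $0\le\chi\le1$ be smooth, equal to $1$
on $[-1,1]$ and to $0$ outside $(-2,2)$. Let
$\zeta(r)=\frac1{64}\bigl((1-r^4)^+\bigr)^4$, a $C^3$ function. For $|r|\le1$,
\[
\zeta'=-\tfrac14r^3(1-r^4)^3,\qquad |\zeta'|\le\tfrac14,\qquad
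|\zeta''|\le3r^2(1-r^4)^2\le8|\zeta'|^{2/3}.
\]
Write $s=1-t$, $r=(x+\ln s)/s$ and $p=sz-1$, and define
\begin{gather*}
F(t,x,z)=s^{-2}\chi(sr)\chi(4p)\bigl[1-sr+6(p^2+s^6)^{1/3}-6s^2\bigr],\\
v=r\chi(r),\qquad h=v-\tfrac1{128}-6s,\qquad h'=v+\zeta(r),\qquad
u=h+\zeta(r).
\end{gather*}
For bounded $x$ and small $s$, the functions $F$, $v$ and $\zeta(r)$ vanish. We
extend them by $0$ to $s=0$.

On the support of $F$ we have $|sr|\le2$ and $|p|\le\frac12$, and hence
$s^{-2}\le4z^2$. Moreover $\partial_x(sr)=1$ and
\[
|\partial_z(p^2+s^6)^{1/3}|\le s\,(p^2+s^6)^{-1/6}\le1 .
\]
Thus $|F|+|F_x|+|F_z|\le cz^2$ and $F_y=0$, and (H1)--(H3) hold.

\emph{Comparison fails.} We have $r_x=1/s$ and $r_t=-(1-sr)/s^2$. On
$\{|r|\le1\}$, the value of $p$ is $0$ for $z=v_x$ and $\zeta'$ for $z=u_x$, so
both cutoffs in $F$ equal $1$. On this set, therefore, $\cL v=0$ and
\[
s^2\cL u=-(1-sr)\zeta'+\tfrac12\zeta''+6(\zeta'^2+s^6)^{1/3}
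\ge(-2-4+6)|\zeta'|^{2/3}=0 .
\]
Both $u$ and $v$ lie between $h$ and $h'$. Outside $\{|r|<1\}$ we have $u=h$
and $v=h'$, and $u\le g=v$ at time $T$. So $u$ is a bounded subsolution and $v$
is a bounded supersolution. Yet at the point $(t_0,x_0)$ where $s=10^{-3}$ and
$r=0$,
\[
u-v=\tfrac1{128}-\tfrac6{1000}>0 .
\]

\emph{Existence fails.} Add a second state variable $x'$ with no drift and no
noise, and replace $h'$ by $v+\zeta(r)(1-|x'|/s)^+$. Then (H1)--(H3) still
hold. Start the state at $(t_0,x_0,x')$.

If $x'\ne0$, let $\tau$ be the first time at which $|r|\ge1$ or $s\le|x'|$. At
time $\tau$ we have $Y\le h'=v$, and before $\tau$ the state stays in a compact
set. Lemma \ref{ito}, with $\varphi=v+\eps s$ and $\eps\downarrow0$, gives
$\cW(t_0,x_0,x')\le v(t_0,x_0)$.

If $x'=0$, then $u<h'$ along the path. By Theorem \ref{rbsde}, the RBSDE
(\ref{main}) with $u$ in place of $h$ has a solution $(Y,Z,K^+,K^-)$. We argue
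as in \cite[Proposition 4.2]{EK}. The semimartingale $\Delta=Y-u(\cdot,X)$ is
nonnegative. On $\{\Delta=0\}$ we have $dK^-=0$, and $Z=u_x$ a.e. by the
occupation formula. Tanaka's formula then gives
\[
0\le1_{\{\Delta=0\}}\,d\Delta=-1_{\{\Delta=0\}}\,\cL u\,dt-dK^+ .
\]
So $K^+$ grows only where $Y=u$ and $\cL u<0$, and there $u=h$. The same
quadruple therefore solves (\ref{main}) itself. By maximality,
$\cW(t_0,x_0,0)\ge u(t_0,x_0)>v(t_0,x_0)$.

Thus $\cW$ is discontinuous at $(t_0,x_0,0)$ and is not a viscosity solution.
\end{proof}

\end{document}
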